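# Two-sided error bounds and the phase structure of iterative descent algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study descent algorithms satisfying a sufficient decrease condition and a relative error condition. They are applied to a continuously differentiable, possibly nonconvex function $f$ over a closed convex set, with globally subanalytic data. We show that every finite run is covered by a bounded number of phases. In each phase, the distance from $f(x^k)$ to a reference value either changes by a factor of two within a bounded number of iterations, or follows a power law or an exponential law from above and from below. The exponents come from a finite set. For polynomial problems, this set, the bound on the number of phases and the comparison constants depend only on the dimension, the degrees, the number of constraints and the ratio of the two descent constants. For a fixed problem with a compact feasible set and a Lipschitz gradient, we deduce an error bound that is necessary and sufficient for a given worst-case complexity of this class of algorithms. When the descent constants are sufficiently permissive, this complexity is either $O(\log(1/\varepsilon))$ or of exact order $\varepsilon^{-(\gamma-1)/\gamma}$ for a rational $\gamma>1$.

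## 1. Introduction

An error bound converts a residual, which can be observed, into information about the distance to a solution. It is the standard route to convergence rates for degenerate instances of the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1}$$

where $X\subset\mathbb R^n$ is closed and convex. Let $S$ be the set of stationary points, let $[\cdot]_X^+$ be the projection onto $X$, and put $r(x)=\|x-[x-\nabla f(x)]_X^+\|$. For semianalytic data, Luo [18] used a local bound

$$\operatorname{dist}(x,S)\le \tau\, r(x)^{1/\gamma} \tag{2}$$

to show that the feasible descent methods of Luo and Tseng [19] converge in function value at least like a negative power of $k$. Arguments based on the Łojasiewicz gradient inequality later gave convergence of the iterates, with rates [1–3, 5, 12]. The two approaches are compared in [7, 16].

These results leave two questions open. First, for nonconvex problems they bound only the tail of a run, and only from above. A run may approach a saddle point, linger, escape and slow down again long before the tail begins. What laws govern the whole run? Second, is the exponent in (2), or the Łojasiewicz exponent, the one that determines the complexity of a given problem?

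Our answer to the first question is Theorem 5. Under the subanalyticity assumption of Sect. 2, every finite descent sequence is covered by boundedly many phases, each with its own reference value $v$. In a fast phase, $|f(x^k)-v|$ halves or doubles within a bounded number of steps. Every other phase is exponential, with two-sided bounds on the rate, or satisfies

$$C^{-1}c\,|k-k_0|^{\pi}\le |f(x^k)-v|\le C\,c\,|k-k_0|^{\pi}, \tag{3}$$

with $\pi$ in a fixed finite set of rationals. The numbers $v,c,k_0$ depend on the run, but $C$, the set of exponents and the bound on the number of phases do not. For example, take gradient descent on a polynomial of degree $d$ in $n$ variables, with a constant stepsize at most $1/L$, where $\nabla f$ is $L$-Lipschitz on a convex set containing the run. Then these three items depend on $n$ and $d$ alone. They are independent of the coefficients, the starting point, the stepsize and the length of the run.

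Our answer to the second question is negative, and Theorem 6 identifies the correct exponent. For compact $X$ and Lipschitz $\nabla f$, it gives an error bound that holds with exponent $\gamma>1$ if and only if the class of descent algorithms has worst-case complexity $O(\varepsilon^{-(\gamma-1)/\gamma})$ on the given problem. We exhibit planar polynomials for which the least such $\gamma$ is $2$, while the exponents supplied by (2) and by the Łojasiewicz inequality are arbitrarily large.

The closest earlier work is of two kinds. For analytic gradient flows, Kurdyka, Mostowski and Parusiński [15] found finitely many characteristic exponents at a critical point, and Choi and Hung [8] obtained exact asymptotic rates. These results describe a trajectory as time tends to infinity. Kurdyka [14], D'Acunto and Kurdyka [9] and Josz [13] proved uniform estimates for entire trajectories, in the form of upper bounds on length. Theorem 5 is both two-sided and uniform. Complexity lower bounds under Łojasiewicz-type conditions, such as those of [20], construct a hard function within a class. In Theorem 6 the function is given, and the worst case is taken over descent sequences.

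Section 2 derives the error bounds. Section 3 proves the phase decomposition and the complexity theorem. Section 4 contains some final remarks.

## 2. Two-sided error bounds for optimization problems

A subset of $\mathbb R^n$ is *globally subanalytic* if its image under the coordinatewise map $t\mapsto t/\sqrt{1+t^2}$ is subanalytic. We call such sets, and maps with such graphs, *definable*. Semialgebraic sets and bounded subanalytic sets are definable. A family of sets or maps is definable if it is definable jointly with its parameter. We use the following standard facts [10].

(F1) Sets obtained from definable sets by first-order formulas are definable.

(F2) The members of a definable family of subsets of $\mathbb R$ have a bounded number of connected components.

(F3) A definable family of nonempty sets has a definable selection.

(F4) In a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^n$, each domain is a union of a bounded number of points and open intervals, on each of which the map is $C^1$ with monotone coordinates.

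(F5) A definable function of one variable is bounded by a power near $+\infty$.

We also need the preparation theorem of Lion and Rolin [17], in the form given in [11, Theorem 2.1].

**Theorem 1.** *Let $h$ be a definable function on a subset of $\mathbb R^m\times\mathbb R$. Its domain is a finite union of definable sets, on each of which*

$$h(y,\rho)=c(y)\,|\rho-\zeta(y)|^{\nu}\,u(y,\rho),$$

*where $\nu$ is a rational constant, $c$ and $\zeta$ are definable, $\rho\ne\zeta(y)$, and $1/2\le u\le2$.*

The next assumption is in force throughout the paper.

**Assumption 1.** *Problem (1) belongs to a family $(f_p,X_p)$ in which each $X_p$ is closed and convex, each $f_p$ is $C^1$ near $X_p$, and the set $\{(p,x,f_p(x),\nabla f_p(x)):x\in X_p\}$ is definable.*

One such family consists of all polynomials of degree at most $d$ on all convex sets defined by $m$ nonstrict polynomial inequalities of degree at most $d$. Another consists of a single $C^1$ semianalytic function on a compact convex semianalytic set.

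Let $N_X(x)$ be the normal cone, and define the *slope*

$$\sigma(x)=\operatorname{dist}\bigl(0,\nabla f(x)+N_X(x)\bigr),\qquad x\in X.$$

It is definable by (F1). For $\xi\in N_X(x)$ and $y\in X$ we have $x=[x+\xi]_X^+$ and $\langle\xi,y-x\rangle\le0$. Hence

$$r(x)\le\sigma(x),\qquad \langle\nabla f(x),x-y\rangle\le\sigma(x)\|x-y\|. \tag{4}$$

In particular, every $C^1$ curve in $X$ defined on an open interval satisfies

$$\Bigl|\frac{d}{dt}f(x(t))\Bigr|\le\sigma(x(t))\,\|x'(t)\|. \tag{5}$$

We write $u\asymp_C w$ for $C^{-1}\le u/w\le C$, and use $\asymp$ and $\lesssim$ when the constant is not named. For $z\in\mathbb R^n$, $v\in\mathbb R$, $\rho>0$ and $M\ge1$, let

$$E(z,v,\rho,M)=\bigl\{t>0:\ \exists x\in X,\ |f(x)-v|=t,\ \|x-z\|\le M\rho,\ \rho\,\sigma(x)\le t\bigr\}.$$

Our first result shows that this set is small on a logarithmic scale. The device of selecting a curve through nearly critical points comes from [9, 14, 21].

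**Theorem 2.** *There are constants $N_0\ge2$ and $q>0$, depending only on the family, such that every set $E(z,v,\rho,M)$ has at most $N_0$ connected components, each contained in an interval $[t,(2M)^qt]$ with $t>0$.*

*Proof.* By (F3), we can choose a point $x(t)$ witnessing $t\in E$, definably in $t$ and all the parameters. By (F4), $E$ is a union of at most $N_0$ points and open intervals on which $x(\cdot)$ is $C^1$ with monotone coordinates.

On such an interval $J$, the curve has length at most $2nM\rho$. Since $f(x(t))=v\pm t$, inequality (5) gives $\|x'(t)\|\ge\rho/t$. Integrating, we find $\sup J/\inf J\le e^{2nM}$.

Let $H(M)$ be the supremum of $1$ and of all ratios $t'/t$ with $[t,t']\subset E(z,v,\rho,M)$, taken over all $p,z,v,\rho$. We have shown that $H(M)\le e^{2nMN_0}$. Thus $H$ is finite. It is also definable and nondecreasing, so (F5) gives a $q$ with $H(M)\le(2M)^q$ for all $M\ge1$. □

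**Theorem 3.** *There are an integer $N_1$, a finite set $B$ of nonzero rationals, and constants $C_0\ge1$ and $C(M)$, $M\ge 1$, depending only on the family, with the following properties.*

(a) *For each problem and each $z,v,M$, there are at most $N_1$ levels $\tau_j>0$ and at most $N_1$ pairs $(A_j,\beta_j)\in(0,\infty)\times B$ such that, whenever $t\in E(z,v,\rho,M)$,*

$$t\asymp_{C(M)}\tau_j\quad\text{or}\quad \rho\asymp_{C(M)}A_jt^{\beta_j}\qquad\text{for some } j. \tag{6}$$

(b) *Let $\tau_j$ be the levels for $M=1$. If $x\in X$ and $|f(x)-v|$ is not within a factor $C(1)$ of any $\tau_j$, then*

$$|f(x)-v|\le C_0\,\|x-z\|\,\sigma(x). \tag{7}$$

*Proof.* The left endpoint of the $i$th component of $E$ is a positive definable function of $(p,z,v,M,\rho)$. Apply Theorem 1 to each of these $N_0$ functions, with $\rho$ as the last variable. By Theorem 2, once $p,z,v,M$ are fixed, there are at most $N'$ triples $(c_j,\zeta_j,\nu_j)$ with $c_j>0$ such that, for every $\rho'>0$,

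$$t\in E(z,v,\rho',2M)\ \Longrightarrow\ t\asymp c_j|\rho'-\zeta_j|^{\nu_j}\ \text{ for some } j. \tag{8}$$

The number $N'$ and the finite set of possible $\nu_j$ depend only on the family. The comparison constant depends also on $M$.

Let $t\in E(z,v,\rho,M)$. Then $t\in E(z,v,\rho',2M)$ for every $\rho'\in[\rho/2,\rho]$. Choose $\rho'$ in this interval with $|\rho'-\zeta_j|\ge\rho/(8N')$ for all $j$, and take the index $j$ given by (8).

If $|\zeta_j|\ge2\rho$, then $t\asymp c_j|\zeta_j|^{\nu_j}$, which is a level independent of $\rho$. Otherwise $|\rho'-\zeta_j|\asymp\rho$, so $t\asymp c_j\rho^{\nu_j}$. This gives the level $c_j$ if $\nu_j=0$, and it gives $\rho\asymp(t/c_j)^{1/\nu_j}$ if $\nu_j\ne0$. Part (a) follows.

For (b), we may assume $t=|f(x)-v|>0$. Every positive $\rho$ with $\|x-z\|\le\rho\le t/\sigma(x)$ satisfies $t\in E(z,v,\rho,1)$. By (a), all these $\rho$ lie in $N_1$ intervals with endpoint ratio $C(1)^2$. Comparing logarithmic lengths gives (7) with $C_0=C(1)^{2N_1}$. □

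To read (a) as an error bound, take $\rho=\|x-z\|/M$. At the points $x\neq z$ where $\|x-z\|\sigma(x)\le M|f(x)-v|$ and $f(x)\neq v$, and away from boundedly many levels, the distance $\|x-z\|$ is bounded above and below by multiples of one of boundedly many powers of $|f(x)-v|$.

Part (a) is a uniform counterpart of the characteristic exponents of [15], and part (b) is one of the Bochnak–Łojasiewicz inequality [4]. Here $z$ and $v$ are arbitrary, and $x$ need not be close to $z$.

## 3. Phase structure of iterative algorithms

We shall apply Theorem 3 with $z$ equal to various iterates. Each choice of $z$ describes only part of the run, because a long slow stretch hides any shorter stretches beyond it. The following combinatorial result assembles these partial descriptions.

### 3.1. A preliminary result on sequences

Let $\{h_i\}$ be a real sequence on a finite interval $I$ of integers. We call $i$ a *record from* $j$ if $h_i\ge h_l$ for all $l$ between $j$ and $i$, inclusive. The index $i$ may lie on either side of $j$.

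Let $\mathcal B$ be a nonempty finite set of nonzero reals. An interval $J\subset I$ is *$C$-regular* if there is an affine function $g$ with slope in $\mathcal B$ such that $h_i\le g(i)$ on $J$, and any $C$ consecutive indices of $J$ include one with $h_i\ge g(i)-C$. Singletons are $C$-regular, and so are subintervals of $C$-regular intervals.

**Theorem 4.** *Suppose that for each $j\in I$ there are at most $N$ affine functions with slopes in $\mathcal B$ such that all records $i$ from $j$, with at most $N$ exceptions, satisfy*

(A1) *$|h_i-g(i)|\le M$ for one of these functions $g$;*

(A2) *$i\neq j$, and $h_i\le M+\max\{h_l: l\text{ between } j \text{ and } i,\ l\ne i\}$.*

*Then $I$ can be partitioned into at most $N'$ intervals that are $C$-regular, where the integers $N'$ and $C$ depend only on $\mathcal B$, $M$ and $N$.*

*Proof.* We first show that the records from a fixed $j$ are covered by a bounded number of regular intervals. By symmetry, it suffices to treat the records $i_1<i_2<\cdots$ with $i_l\ge j$. Write $u_l=h_{i_l}$.

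Cover the exceptional records by singletons. This leaves at most $N+1$ strings of consecutive records, and within a string (A2) gives $0\le u_{l+1}-u_l\le M$. Put $D=M/\min_{\beta\in\mathcal B}|\beta|$, and consider the inverses $\varphi=g^{-1}$ of the given functions. Each satisfies $|\varphi(u_{l+1})-\varphi(u_l)|\le D$. By (A1), we can assign to each record an inverse $\varphi_l$ with $|i_l-\varphi_l(u_l)|\le D$.

For two inverses, the difference $\varphi(u_l)-\tilde\varphi(u_l)$ lies below, inside or above $[-3D,3D]$. Since $u_l$ is nondecreasing, this state changes at most twice. Cut each string into at most $N^2$ pieces on which all these states are constant.

On one piece, call two inverses close if their difference lies in $[-3D,3D]$. Group the inverses into the classes of the equivalence relation generated by closeness. At each $u_l$ in the piece, members of one class differ by at most $3ND$. Distinct classes are separated by more than $3D$, and their order does not depend on $l$.

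If $\varphi_{l+1}$ belonged to a lower class than $\varphi_l$, then

$$i_{l+1}\le\varphi_{l+1}(u_{l+1})+D<\varphi_l(u_{l+1})-2D\le\varphi_l(u_l)-D\le i_l,$$

which is impossible. So the piece splits into at most $N$ parts on which the class is constant.

On such a part, a single $\varphi=g^{-1}$ satisfies $|i_l-\varphi(u_l)|\le(3N+1)D$ for every $l$. Hence the gaps $i_{l+1}-i_l$ and the errors $|u_l-g(i_l)|$ are bounded. Moreover $h_i\le u_l$ for $i_l\le i<i_{l+1}$. After raising $g$ by a constant, we see that the interval spanned by this part is $C$-regular, for some $C=C(\mathcal B,M,N)$. Therefore the records from any $j$, on both sides, are covered by at most $\bar N=2((N+1)N^3+N)$ such intervals.

We now partition $I$ recursively. Given an interval $J$, choose $i(J)$ maximizing $h$ on $J$. Remove the longest $C$-regular subinterval of $J$ ending at $i(J)$ and the longest one starting at $i(J)$. Repeat the procedure on the at most two intervals that remain.

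Consider a chain $J_1\supset J_2\supset\cdots\supset J_d$ in the resulting binary tree. Each $i(J_m)$ is a record from $i(J_d)$. If $d>\bar N$, then $i(J_m)$ and $i(J_{m'})$ lie in a common $C$-regular interval for some $m<m'$. The interval between them is $C$-regular, lies in $J_m$, and has $i(J_m)$ as an endpoint. It was therefore removed from $J_m$, which contradicts $i(J_{m'})\in J_{m+1}$.

Thus $d\le\bar N$. The tree has fewer than $2^{\bar N}$ nodes, and each contributes at most two intervals to the partition. □

### 3.2. The class of algorithms

Let $a,b>0$. A *descent sequence* with constants $(a,b)$ is a sequence $x^0,\dots,x^K$ in $X$ such that, for $1\le k\le K$, the step $s_k=\|x^k-x^{k-1}\|$ is positive and

$$f(x^{k-1})-f(x^k)\ge a\,s_k^2,\qquad \sigma(x^k)\le b\,s_k. \tag{9}$$

These are the sufficient decrease and relative error conditions of Attouch, Bolte and Svaiter [3]. A zero step would make $x^k$ stationary, so we stop before such a step occurs.

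Suppose that $\nabla f$ is $L$-Lipschitz on $X$. The feasible descent methods of [18, 19] satisfy the first inequality in (9) together with

$$x^{k+1}=[x^k-\alpha^k\nabla f(x^k)+e^k]_X^+,\qquad \|e^k\|\le\kappa_1s_{k+1},\qquad \alpha^k\ge\underline\alpha>0. \tag{10}$$

Under the hypotheses given in [19], they include gradient projection, matrix splitting, coordinate descent, extragradient and proximal methods. Since

$$(x^k-x^{k+1}+e^k)/\alpha^k-\nabla f(x^k)\in N_X(x^{k+1}),$$

the second inequality in (9) holds with $b=L+(1+\kappa_1)/\underline\alpha$.

Conversely, suppose that (9) holds, and let $\xi\in N_X(x^{k+1})$ attain $\sigma(x^{k+1})$. Then (10) holds with $\alpha^k=1$, $e^k=x^{k+1}-x^k+\nabla f(x^k)+\xi$ and $\kappa_1=1+L+b$. So the two frameworks agree up to constants.

For gradient projection with any constant stepsize $\alpha\le1/L$, one may take $a=1/(2\alpha)$ and $b=2/\alpha$. The ratio $a/b$ is then $1/4$.

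### 3.3. Analysis of an entire run

Fix a descent sequence and a number $v$ different from all $f(x^k)$. Put $\Delta_k=|f(x^k)-v|$. Let $P\subset\{1,\dots,K\}$ be an interval on which $f(x^k)-v$ has constant sign, so that $\Delta_k$ is strictly monotone on $P$. The *span* of $P$ is $\max_P\Delta_k/\min_P\Delta_k$.

Given an integer $C\ge2$, we call $P$ a *plateau* if its span is less than $C$. We call it a *fast phase* if each subinterval with more than $C$ indices has span at least $2$. We call it a *power phase* with exponent $\theta$ if its span is at least $C$ and there is an $A>0$ with the following two properties.

(P1) We have $\sigma(x^k)\ge A\Delta_k^\theta$ for all $k\in P$. Moreover, every interval $[t,Ct]\subset[\min_P\Delta_k,\max_P\Delta_k]$ contains some $\Delta_k$, $k\in P$, with $\sigma(x^k)\le CA\Delta_k^\theta$.

(P2) If $\{k,\dots,k'\}\subset P$ has span at least $C$, and $U$ is the interval between $\Delta_k$ and $\Delta_{k'}$, then

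$$k'-k\asymp_C\ b\int_U\frac{dt}{(At^\theta)^2},\qquad \sum_{j=k+1}^{k'}s_j\asymp_C\int_U\frac{dt}{At^\theta}.$$

For $\theta=1/2$, property (P2) is the exponential law $|\log(\Delta_k/\Delta_{k'})|\asymp A^2(k'-k)/b$. For $\theta\ne1/2$, put $u_k=b\Delta_k^{1-2\theta}/A^2$, and let $k_*$ be the end of $P$ where $u_k$ is smallest. By (P1), consecutive values of $\Delta_k$ differ by a factor of at most $C$. Hence (P2) gives $u_k\asymp u_{k_*}+|k-k_*|$ throughout $P$. This is (3) with $\pi=1/(1-2\theta)$, for a constant depending only on $C$ and $\theta$.

**Theorem 5.** *Let Assumption 1 hold. There is a finite set $\Theta\subset\mathbb Q$, depending only on the family, and there are integers $C$ and $N$, depending only on the family and on $a/b$, such that the following statements hold for every problem in the family and every descent sequence with constants $(a,b)$.*

(a) *For every $v$ different from all $f(x^k)$, the set $\{1,\dots,K\}$ can be partitioned into at most $N$ intervals. Each is a plateau, a fast phase, or a power phase with exponent in $\Theta$.*

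(b) *For every integer $R\ge C$, the set $\{1,\dots,K\}$ can be covered by fewer than $2(2R)^N$ intervals, each with its own reference value $v$. Each is a fast phase, or a power phase with exponent in $\Theta$ and span at least $R$.*

When $v$ is the limiting function value, part (a) describes the usual logarithmic plot of the gap $f(x^k)-v$. Part (b) shows that the plateaus of this plot themselves resolve into boundedly many phases. The phases in (b) may overlap.

*Proof.* Theorems 2 and 3 hold with the same constants for positive multiples of $f$. After dividing $f$ by $b$, we may therefore assume

$$\sigma(x^k)\le s_k,\qquad f(x^{k-1})-f(x^k)\ge\kappa s_k^2,\qquad \kappa=\min\{1,a/b\}.$$

We may also assume $1/2\in B$. Set $\Theta=\{1-\beta:\beta\in B\}$. All constants below depend only on the family and on $\kappa$.

*Step 1: windows.* Fix $v$. We treat the indices with $f(x^k)>v$ and those with $f(x^k)<v$ separately, and restrict attention to one of these two intervals. Put

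$$\eta=\frac{\kappa}{8C_0},\qquad t_i=e^{\eta i},\qquad W_i=\{k:t_i\le\Delta_k<t_{i+1}\}.$$

Let $I$ be the smallest interval of integers containing every $i$ for which the *window* $W_i$ is nonempty. For $i\in I$, define

$$\ell_i=\max\Bigl\{\frac{\sqrt{t_i}}{\eta},\ \max_{k\in W_i}\frac{\Delta_k}{\sigma(x^k)}\Bigr\},$$

where an empty maximum is zero. Call $i$ *active* if $\ell_i>\sqrt{t_i}/\eta$. In that case choose an iterate $y^i$ attaining the inner maximum, and put $\delta_i=|f(y^i)-v|$.

By Theorem 2, there is an integer $N_2$ such that, for every integer $m\ge0$,

$$E(z,v,\rho,2^m)\ \text{ meets at most } N_2(m+1)\text{ of the intervals } [t_i,t_{i+1}). \tag{11}$$

If $\ell_i=\infty$, then $\delta_i\in E(x^1,v,\rho,1)$ for all large $\rho$. So there are at most $N_2$ such windows, and each is a plateau. Remove them. It suffices to treat each remaining interval, so we assume from now on that all $\ell_i$ are finite.

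A step from $k-1$ to $k$ inside $W_i$ has $s_k\ge t_i/\ell_i$. These steps together satisfy $\kappa\sum s_k^2\le t_{i+1}-t_i\le2\eta t_i$. Their total length is therefore at most $2\eta\ell_i/\kappa$, and

$$|W_i|\le1+\frac{2\eta\,\ell_i^2}{\kappa\,t_i}. \tag{12}$$

A step between two different windows, the larger of whose indices is $i$, has length at most $\sqrt{t_{i+1}/\kappa}\le2\eta\ell_i/\kappa$. By monotonicity, each $i$ arises from at most one such step. Thus, for every interval $J\subset I$, the length of the path from the first to the last iterate in the windows of $J$ satisfies

$$\operatorname{length}(J)\le\frac{1}{2C_0}\sum_{i\in J}\ell_i. \tag{13}$$

*Step 2: the sum is comparable to its largest term.* We claim that there is a constant $M\geq 1$ such that, for every interval $J\subset I$,

$$\sum_{i\in J}\ell_i\le M\max_{i\in J}\ell_i. \tag{14}$$

Denote the sum by $\Lambda$ and the maximum by $\ell^*$. The inactive terms belong to a geometric progression, so their sum is at most $\ell^*/(1-e^{-\eta/2})$.

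If there are active terms, let $z$ be an iterate in a window of $J$. By (13), an active $i$ with $\ell_i\ge2^{-m}\Lambda$ has $\delta_i\in E(z,v,2^{-m}\Lambda,2^m)$. By (11), there are at most $N_2(m+1)$ such indices. Choose $m_0$ with

$$\sum_{m>m_0}N_2(m+1)2^{1-m}\le\tfrac12.$$

The active terms smaller than $2^{-m_0}\Lambda$ contribute at most $\Lambda/2$. The other active terms contribute at most $N_2(m_0+1)\ell^*$. This proves (14).

*Step 3: application of Theorem 4.* Take $h_i=\log\ell_i$ and $\mathcal B=\eta B$. Fix $j\in I$, and consider the records $i\ne j$ on one side of $j$. Let $J$ be the interval between $j$ and $i$.

An inactive record lies on the line $h_i=\eta i/2-\log\eta$. It also satisfies $\ell_i\le e^{\eta/2}\ell_{i'}$, where $i'$ is its neighbor in $J$. So (A1) and (A2) hold for inactive records.

For the active records, let $z$ be an iterate in the nonempty window nearest to $j$ on the chosen side, including $W_j$ itself. This point does not depend on $i$. By (13) and (14), we have $\|y^i-z\|\le M\ell_i$, and hence $\delta_i\in E(z,v,\ell_i,M)$. The first alternative in (6) affects only boundedly many windows. The second alternative gives (A1).

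By Theorem 3(b) and (13), all but boundedly many active records also satisfy

$$\ell_i\le C_0\|y^i-z\|\le\tfrac12\sum_{l\in J}\ell_l.$$

Consequently $\ell_i\le\sum_{l\in J\setminus\{i\}}\ell_l\le M\max_{l\in J\setminus\{i\}}\ell_l$, which gives (A2).

Theorem 4 now partitions $I$ into boundedly many intervals. On each of them there is a sequence $\omega_i=A_0t_i^\beta$, with $A_0>0$ and $\beta\in B$, such that $\ell_i\le\omega_i$ for all $i$. Moreover, for a fixed integer $C_1$, any $C_1$ consecutive indices of the interval include a *tight* one, meaning one with $\ell_i\ge\omega_i/C_1$.

*Step 4: identification of the phases.* Since $\omega_i/\sqrt{t_i}$ is monotone, each of these intervals splits into at most two, according to whether $\omega_i\le C_1\sqrt{t_i}/\eta$ or not. Where this inequality holds, (12) bounds $|W_i|$ by a constant. The corresponding iterates form a fast phase once $C$ is large.

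Let $J$ be an interval on which $\omega_i>C_1\sqrt{t_i}/\eta$. Every tight index in $J$ is active. Put $\theta=1-\beta$ and $A=2^{-|\beta|}/A_0$. For $k\in W_i$ we have $\sigma(x^k)\ge\Delta_k/\omega_i\ge A\Delta_k^\theta$. For tight $i$ we have $\sigma(y^i)\le C_1\delta_i/\omega_i\lesssim A\delta_i^\theta$. This proves (P1) for large $C$.

Let $k<k'$ belong to windows of $J$, and let $J'$ be the interval spanned by the indices of their windows. Since $\omega_i^2/t_i\ge1$, (12) and (13) give

$$k'-k\lesssim\sum_{i\in J'}\frac{\omega_i^2}{t_i},\qquad \sum_{j=k+1}^{k'}s_j\lesssim\sum_{i\in J'}\omega_i. \tag{15}$$

For the reverse inequalities, take a block $G\subset J'$ of $C_1(N_2+1)$ consecutive indices that contains neither end of $J'$. Put $\rho=\min_G\omega_i/C_1$. The block contains $N_2+1$ tight indices. Let $z$ be one of the associated points $y^i$.

If $\operatorname{length}(G)\le\rho$, then all the associated $\delta_i$ lie in $E(z,v,\rho,1)$, contrary to (11). Hence $\operatorname{length}(G)>\rho$. The squared steps in $G$ sum to at most $\max_Gt_{i+1}/\kappa$. By the Cauchy–Schwarz inequality, the number of these steps is at least $\kappa\rho^2/\max_Gt_{i+1}$.

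If $\{k,\dots,k'\}$ has sufficiently large span, then $J'$ contains such a block. Pack $J'$ with consecutive disjoint blocks, leaving boundedly many indices at its ends. Both $t_i$ and $\omega_i$ vary by a bounded factor over a bounded number of indices. Summing over the blocks therefore reverses both inequalities in (15).

The two sums in (15) are comparable to $A_0^2\int_Ut^{2\beta-2}\,dt$ and $A_0\int_Ut^{\beta-1}\,dt$, respectively. This proves (P2) for large $C$. The iterates in the windows of $J$ thus form a power phase, or a plateau if their span is less than $C$. Part (a) is proved.

*Step 5: proof of (b).* Call an interval *admissible* if, for some reference value, it is a phase of the kind required in (b). Singletons are admissible. Put $k_1=1$. Given $k_j$, choose an admissible interval containing it that reaches furthest to the right, and let $k_{j+1}$ be the first index after this interval. Continue until $K$ is covered. By construction, no admissible interval contains two of the $k_j$.

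Suppose that there are at least $2(2R)^N$ indices $k_j$. Let $U_1$ be the convex hull of the distinct numbers $f(x^{k_j})$. Given $U_m$, divide it into $2R$ equal parts and choose a part containing the most of these numbers. Let $U_{m+1}$ be the convex hull of the numbers in that part. Then $U_{N+1}$ contains at least two of them. Choose $v\in U_{N+1}$ different from all $f(x^k)$.

The endpoint of $U_m$ farther from $v$ is one of the numbers $f(x^{k_j})$. Its distance $d_m$ from $v$ lies between $|U_m|/2$ and $|U_m|$. Hence $d_m\ge R\,d_{m+1}$ for $1\le m\le N$.

Apply (a) with this $v$. Two of the $N+1$ corresponding indices lie in the same interval of the partition. This interval has span at least $R$, so it is not a plateau and is admissible. This contradiction proves (b). □

### 3.4. A necessary and sufficient error bound

We now fix one problem and add a second assumption.

**Assumption 2.** *The set $X$ is compact, and $\nabla f$ is $L$-Lipschitz on $X$ for some $L>0$.*

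Let $T_{a,b}(\varepsilon)$ be the largest $K$ for which some descent sequence with constants $(a,b)$ has $r(x^k)>\varepsilon$ for $1\le k\le K$. This is the worst-case complexity of the class (9) on the given problem.

Let $V(z,\rho,\varepsilon)$ be the Lebesgue measure of the set

$$\{f(x):\ x\in X,\ \|x-z\|\le\rho,\ \sigma(x)\le\varepsilon\}. \tag{16}$$

For $\gamma\ge1$, we say that the *descent error bound* holds with exponent $\gamma$ if, for every $\mu>0$, there is a $\tau>0$ such that

$$V(z,\rho,\varepsilon)\ge\mu\,\varepsilon\rho\quad\Longrightarrow\quad\rho\le\tau\,\varepsilon^{1/\gamma}\qquad\text{for all } z\in\mathbb R^n \text{ and }\rho,\varepsilon>0. \tag{17}$$

Like (2), this limits the extent of a region with small residual. However, it applies only where $f$ actually varies at a rate comparable to $\varepsilon$, and it does not refer to $S$.

For comparison, the Łojasiewicz inequality [5, Theorem 3.1] and compactness give $\theta\in[1/2,1)$ and finitely many values $v_j$ such that

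$$\min_j|f(x)-v_j|^\theta\lesssim\sigma(x)\qquad\text{for all } x\in X. \tag{18}$$

Write $\Phi_\gamma(\varepsilon)=\varepsilon^{-(\gamma-1)/\gamma}$ for $\gamma>1$, and $\Phi_1(\varepsilon)=\log(1/\varepsilon)$.

**Theorem 6.** *Let Assumptions 1 and 2 hold.*

(a) *There is a rational $\gamma^*\ge1$ such that the descent error bound holds with exponent $\gamma\ge 1$ exactly when $\gamma\ge\gamma^*$. Every $\theta$ in (18) satisfies $\gamma^*\le\theta/(1-\theta)$.*

(b) *For all $a,b>0$, we have $T_{a,b}(\varepsilon)=O(\Phi_{\gamma^*}(\varepsilon))$ as $\varepsilon\to0$.*

(c) *If $\gamma^*>1$, there are $a_0,b_0>0$ such that $T_{a,b}(\varepsilon)\asymp\Phi_{\gamma^*}(\varepsilon)$ as $\varepsilon\to0$, whenever $a\le a_0$ and $b\ge b_0$.*

*Consequently, the descent error bound holds with exponent $\gamma$ if and only if $T_{a,b}(\varepsilon)=O(\Phi_\gamma(\varepsilon))$ for all $a,b>0$.*

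*Proof.* Put $\Omega=\max_Xf-\min_Xf$. Constants may now depend on the problem, and in (b) also on $a$ and $b$.

(a) By (F1) and (F2), $V$ is definable, being a sum of boundedly many interval lengths. Let $\rho_\mu(\varepsilon)$ be the supremum of those $\rho$ for which $V(z,\rho,\varepsilon)\ge\mu\varepsilon\rho$ for some $z$, with $\sup\emptyset=0$. This function is definable in $(\mu,\varepsilon)$ and is at most $\Omega/(\mu\varepsilon)$. In particular, only small $\varepsilon$ matter in (17).

By Theorem 1, for each $\mu$ either $\rho_\mu(\varepsilon)\asymp\varepsilon^{\nu(\mu)}$ as $\varepsilon\to0$, or $\rho_\mu$ vanishes near zero. In the second case put $\nu(\mu)=\infty$. The finite values of $\nu(\mu)$ form a finite set of rationals. Let $\nu^*=\nu(\mu_0)$ be the smallest value. The descent error bound holds exactly when $1/\gamma\le\nu^*$.

Inequality (18) gives $V(z,\rho,\varepsilon)\lesssim\varepsilon^{1/\theta}$, so $\nu^*\ge(1-\theta)/\theta>0$. Thus $\gamma^*=\max\{1,1/\nu^*\}$ has the stated properties.

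(b) Write $\gamma=\gamma^*$, and consider a descent sequence with $r(x^k)>\varepsilon$ for $1\le k\le K$. By (4) and (9), we have $\sigma(x^k)>\varepsilon$, and every step decreases $f$ by at least $a\varepsilon^2/b^2$. Apply Theorem 5(b) with $R=(2C)^{N_0+1}$. It suffices to bound the number of indices in one phase.

A fast phase with more than $Cm$ indices, $m\ge 1$, contains values $d_0<\dots<d_m$ of $\Delta_k$ with $d_{j+1}\ge2d_j$. Since $d_1\ge a\varepsilon^2/b^2$ and $\Omega\ge d_m-d_{m-1}\ge2^{m-2}d_1$, we obtain $m=O(\log(1/\varepsilon))$.

Now consider a power phase with data $v,A,\theta$, in which $\Delta_k$ ranges from $t_-$ to $t_+\ge Rt_-$. Put

$$\varepsilon_t=At^\theta,\qquad \varrho_t=t/\varepsilon_t.$$

Fix $t\in[t_-,t_+/R]$. By (P1), there are iterates $y^0,\dots,y^{N_0}$ in the phase with

$$(2C)^jt\le|f(y^j)-v|\le C(2C)^jt,\qquad \sigma(y^j)\asymp\varepsilon_t.$$

By (P2), $\|y^j-y^0\|\lesssim\varrho_t$. Hence, for a constant $D\ge1$, all the numbers $|f(y^j)-v|$ belong to $E(y^0,v,\varrho_t/D,D^2)$.

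This set has at most $N_0$ components, so two of the numbers lie in the same component. The set therefore contains a subinterval of $[t,Rt]$ of length at least $t$. The points witnessing this subinterval lie within distance $D\varrho_t$ of $y^0$ and have slope at most $DR\varepsilon_t$. It follows that

$$V(y^0,D\varrho_t,DR\varepsilon_t)\ge t=\varepsilon_t\varrho_t.$$

Apply (17) with $\mu=1/(D^2R)$ to get $\varrho_t\lesssim\varepsilon_t^{1/\gamma}$. Since $\varepsilon<\sigma(y^0)\le\max_X\|\nabla f\|$, we conclude that

$$t/\varepsilon_t^2\lesssim\varepsilon_t^{1/\gamma-1},\qquad \varepsilon\lesssim\varepsilon_t\lesssim1. \tag{19}$$

After a change of constants, these bounds hold on all of $[t_-,t_+]$.

By (P2), the number of steps in the phase is comparable to $\int_{t_-}^{t_+}(t/\varepsilon_t^2)\,dt/t$. If $\theta\ne1/2$, then $t/\varepsilon_t^2$ is a nonconstant monomial with exponent in a fixed finite set. The integral is then at most a constant times the maximum of this monomial, which is $O(\varepsilon^{1/\gamma-1})$ by (19). If $\theta=1/2$, then $dt/t=2\,d\varepsilon_t/\varepsilon_t$, and (19) bounds the integral by $O(\Phi_\gamma(\varepsilon))$. This proves (b).

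(c) For every small $\varepsilon$, there are $z$ and $\rho\gtrsim\varepsilon^{1/\gamma^*}$ with $V(z,\rho,\varepsilon)\ge\mu_0\varepsilon\rho$. For each $w$ in the set (16), select a witnessing point $x(w)$, definably in all the parameters. By (F4), this set splits into at most $N_3$ points and intervals on which $x(\cdot)$ is $C^1$ with monotone coordinates. Thus $\int\|x'(w)\|\,dw\le2nN_3\rho$.

Put $Q=4nN_3/\mu_0$. The set where $\|x'(w)\|>Q/\varepsilon$ has measure at most $\mu_0\varepsilon\rho/2$. By (F2) and (5), one of the monotone pieces therefore contains a closed interval $U$, of length $|U|\gtrsim\varepsilon\rho$, on which

$$1/\varepsilon\le\|x'(w)\|\le Q/\varepsilon.$$

Define $w_k=\max U-k\varepsilon^2$ and $x^k=x(w_k)$ for $0\le k\le K$, where $K=\lfloor|U|/\varepsilon^2\rfloor-1$. Since $\gamma^*>1$, we have $K\gtrsim\Phi_{\gamma^*}(\varepsilon)$ for small $\varepsilon$.

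An arc with monotone coordinates is at most $\sqrt n$ times as long as its chord. Hence $\varepsilon/\sqrt n\le s_k\le Q\varepsilon$. Each step decreases $f$ by $\varepsilon^2$, and $\sigma(x^k)\le\varepsilon$. So (9) holds with $a_0=Q^{-2}$ and $b_0=\sqrt n$, and therefore with all $a\le a_0$ and $b\ge b_0$.

It remains to bound the residuals from below. Write $x=x^k$, $g=\nabla f(x)$ and $u=[x-g]_X^+$. Let $y=x(w_k-h\varepsilon^2)$, where $h=\min\{1,1/(LQ^2)\}$. Then $\|x-y\|\le Qh\varepsilon$, and the Lipschitz condition gives

$$\langle g,x-y\rangle\ge h\varepsilon^2-\tfrac L2Q^2h^2\varepsilon^2\ge\tfrac12h\varepsilon^2.$$

On the other hand, the projection inequality gives $\langle g,u-y\rangle\le\langle x-u,u-y\rangle$. Together with (4), this yields

$$\langle g,x-y\rangle\le\sigma(x)r(x)+r(x)\bigl(r(x)+Q\varepsilon\bigr)\le(2+Q)\,\varepsilon\,r(x).$$

Thus $r(x^k)>c\varepsilon$ for a constant $c>0$, and $T_{a,b}(c\varepsilon)\ge K$. With (b), this proves (c).

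The final assertion follows because $\Phi_{\gamma^*}(\varepsilon)/\Phi_\gamma(\varepsilon)\to\infty$ when $1\le\gamma<\gamma^*$. □

**Example.** Neither (2) nor (18) determines $\gamma^*$. For an integer $m\ge3$, put $\delta=1/(6m+4)$ and

$$f(x)=\tfrac13x_1^3+x_1x_2^{2m}+x_2^{2m+2},\qquad X=\{x:|x_1|+|x_2|\le\delta\}.$$

On $X$ we have $\partial_1f=x_1^2+x_2^{2m}$ and

$$|\partial_2f|\le\bigl(m|x_2|^{m-1}+(2m+2)|x_2|\bigr)\,\partial_1f\le\tfrac12\partial_1f.$$

Let $u=(-\delta,0)$. Taking $y=u$ in (4) shows that $\sigma(x)\asymp x_1^2+x_2^{2m}$ for $x\ne u,0$. Hence $S=\{0,u\}$. The points $(0,x_2)$ force $\gamma\ge2m$ in (2) and $\theta/(1-\theta)\ge m$ in (18).

If $x\ne u$ and $\sigma(x)\le\varepsilon$, then the first two terms of $f$ are $O(\varepsilon^{3/2})$, and the third has derivative $O(\varepsilon^{1+1/(2m)})$. Therefore

$$V(z,\rho,\varepsilon)\lesssim\varepsilon^{3/2}+\rho\,\varepsilon^{1+1/(2m)},$$

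which gives (17) with $\gamma=2$. The segment $x_2=0$ shows that $V(0,\sqrt\varepsilon,\varepsilon)\ge\frac23\varepsilon^{3/2}$ for small $\varepsilon$, so $\gamma^*=2$. The complexity is thus $O(\varepsilon^{-1/2})$ for every $m$, and this order is attained. The Łojasiewicz exponent yields at best $O(\varepsilon^{-1+1/m})$.

## 4. Concluding remarks

We have used two-sided error bounds, centered at arbitrary points and levels, to describe a descent sequence over its entire length. This description identifies an error bound that exactly characterizes the worst-case complexity of feasible descent methods on a compact subanalytic problem with a Lipschitz gradient.

Two limitations suggest further work. First, the constants in Theorem 5 are not explicit, and our proof may make them very large. It would be useful to know how the number of phases really grows with the dimension and the degree. Second, the lower bound in Theorem 6 is attained by some sequence satisfying (9), which need not be generated by a prescribed method. We do not know for which problems exact gradient projection attains it.

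## References

1. Absil, P.-A., Mahony, R., Andrews, B. (2005): Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547
2. Attouch, H., Bolte, J. (2009): On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16
3. Attouch, H., Bolte, J., Svaiter, B.F. (2013): Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129
4. Bochnak, J., Łojasiewicz, S. (1971): A converse of the Kuiper–Kuo theorem. In: Proceedings of Liverpool Singularities Symposium I. Lecture Notes in Math. **192**, 254–261
5. Bolte, J., Daniilidis, A., Lewis, A. (2007): The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. **17**, 1205–1223
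6. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M. (2007): Clarke subgradients of stratifiable functions. SIAM J. Optim. **18**, 556–572
7. Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W. (2017): From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. **165**, 471–507
8. Choi, B., Hung, P.-K. (2024): Thom's gradient conjecture for nonlinear evolution equations. arXiv:2405.17510
9. D'Acunto, D., Kurdyka, K. (2021): Bounding the length of gradient trajectories. Ann. Polon. Math. **127**, 13–50
10. van den Dries, L., Miller, C. (1996): Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540
11. van den Dries, L., Speissegger, P. (2002): O-minimal preparation theorems. In: Model Theory and Applications. Quad. Mat. **11**, 87–116
12. Frankel, P., Garrigos, G., Peypouquet, J. (2015): Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. J. Optim. Theory Appl. **165**, 874–900
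13. Josz, C. (2023): Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program. **202**, 355–383
14. Kurdyka, K. (1998): On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier **48**, 769–783
15. Kurdyka, K., Mostowski, T., Parusiński, A. (2000): Proof of the gradient conjecture of R. Thom. Ann. of Math. **152**, 763–792
16. Li, G., Pong, T.K. (2018): Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. **18**, 1199–1232
17. Lion, J.-M., Rolin, J.-P. (1997): Théorème de préparation pour les fonctions logarithmico-exponentielles. Ann. Inst. Fourier **47**, 859–884
18. Luo, Z.-Q. (2000): New error bounds and their applications to convergence analysis of iterative algorithms. Math. Program. **88**, 341–355
19. Luo, Z.-Q., Tseng, P. (1993): Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. **46**, 157–178
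20. Masiha, S., Kiyavash, N., Thiran, P. (2026): Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278
21. Yomdin, Y. (1983): The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515
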